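# Hardness from Risk Alone: A Dichotomy for Additive Data-Driven Games with Law-Invariant Coherent Risk Measures on $L^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gangwani and Sinha showed that approximate equilibria of data-driven games under mean-semideviation (MSD), mean-deviation (MD) and conditional value-at-risk (CVaR) are PPAD-complete. The hardness is inherited from normal-form games. We ask when risk aversion alone creates it. We study additive games, in which each payoff is a fixed linear combination of the players' individual returns, so every data sample has dominant actions. Fix the number of players, the coefficients, and law-invariant coherent risk measures that are finite on some $L^p$ with $p<\infty$. We prove a dichotomy. If the players' risk penalties are proportional along every cycle of influence, an equilibrium is obtained by convex programming. In every other case, computing one to inverse-polynomial accuracy is PPAD-hard. For example, two-player zero-sum additive games with a common CVaR measure are solvable in polynomial time at level $1/2$ and PPAD-complete at every other rational level in $(0,1)$. For efficiently evaluable measures, we also give an $L^{O(1/\epsilon^2)}$-time approximation scheme, where $L$ is the input length. For MSD, MD and CVaR, the power of $1/\epsilon$ is optimal in every hard case, assuming the exponential-time and quasilinear PCP conjectures for PPAD.

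## 1 Introduction

Coherent risk measures describe players who know their payoffs only through data and dislike unfavorable samples. Gangwani and Sinha (2026) formalize this setting as Coherent Utility Measure Games (CUMGs), whose solutions are distributionally robust equilibria (DREs). For MSD, MD and CVaR, they prove that approximate DRE computation is PPAD-complete and admits a quasi-polynomial time approximation scheme (QPTAS).

Their hard instances have one sample, so risk plays no part in the lower bound. It remains possible that their algorithms can be greatly improved when the sampled games are simple. It also remains possible that the choice of risk measure matters.

We settle these questions for games whose payoffs are fixed linear combinations of individual returns. A typical example has two fund managers, each choosing a portfolio and receiving her own return minus her rival's. Every sample is a zero-sum game with dominant actions, and so is every weighted average of the samples. Any difficulty must therefore come from risk aversion.

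Throughout, the number of players, the coefficients and the risk measures are fixed. The measures are law-invariant, coherent, and finite on some $L^p$ with $p<\infty$. Our contributions are as follows.

1. We classify all such additive games. Either they split into a sequence of concave potential games, or approximate DRE computation is PPAD-hard.
2. We show that the classification separates familiar measures. With a common measure, the two managers' game is easy for CVaR only at level $1/2$, and for semideviation only at order one. If three or more risk-averse managers are each compared with the average of the others, it is always hard.
3. For evaluable measures, we improve the QPTAS on additive games to a polynomial time approximation scheme (PTAS) with exponent $O(1/\epsilon^2)$.
4. For MSD, MD and CVaR, we show that no hard case admits exponent $O(1/\epsilon^{2-c})$ with $c>0$, under the conjectures of Babichenko et al. (2016).

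**Table 1: Where the results are proved.**

| Section | Content |
|---|---|
| Section 3 | The alignment condition (Proposition 1) and the two ways it can fail (Lemma 2) |
| Section 4.1 | The dichotomy (Theorem 1) and its zero-sum cases (Corollary 1) |
| Section 4.2 | The PTAS and its conditional optimality (Theorem 2) |
| Appendix | Full proofs of both lower bounds |

## 2 Preliminaries and Problem Formulation

**Coherent utility measures.** Random variables are defined on $\Omega=[0,1)$ with Lebesgue measure $\mathbb P$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. A utility measure is *coherent* if it is concave, monotone, translation equivariant and positively homogeneous. We call it *admissible* if it is also real-valued on $L^p$ for some $p<\infty$ and depends only on the law of its argument. By increasing $p$, we may use one integer $p\ge2$ for all players.

An admissible $\rho$ is Lipschitz on $L^p$ and satisfies
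$$\rho(X)=\min_{\zeta\in U}\mathbb E[\zeta X],\qquad U=\{\zeta\in L^{p/(p-1)}:\ \mathbb E[\zeta Y]\ge\rho(Y)\text{ for all }Y\in L^p\}.$$
Here $U$ is a convex, weakly compact set of probability densities, and the minimizers are the supergradients of $\rho$ at $X$ (Ruszczyński and Shapiro, 2006). By law invariance, $U$ is preserved by measure-preserving bijections of $\Omega$.

The *deviation* of $\rho$ is the convex, positively homogeneous functional $D(X)=\mathbb E X-\rho(X)$. We call $\rho$ *risk-averse* if $D\not\equiv0$.

**Lemma 1.** *If $\rho$ is admissible and risk-averse, then $D(X)>0$ for every nonconstant $X$.*

*Proof.* Since $U\ne\{1\}$, it contains a nonconstant $\zeta$. Take $X'$ with the law of $X$ and ordered oppositely to $\zeta$. The strict form of Chebyshev's association inequality gives $\rho(X)=\rho(X')\le\mathbb E[\zeta X']<\mathbb E X$. ∎

**Example 1.** The following deviations define admissible, risk-averse measures.

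- Order-$q$ semideviation: $D(X)=\gamma\|(\mathbb EX-X)_+\|_q$, with $1\le q<\infty$ and $\gamma\in(0,1]$. MSD is the case $q=1$, where $D(X)=\frac\gamma2\mathbb E|X-\mathbb EX|$.
- MD: $D(X)=\gamma\,\mathbb E|X-\mathbb EX|$, with $\gamma\in(0,1/2]$.
- CVaR at level $\alpha\in(0,1)$, meaning $\rho=(1-\gamma)\mathbb E+\gamma\,\mathrm{CVaR}_\alpha$ with $\gamma\in(0,1]$. Here $D=\frac\gamma\alpha\Lambda_\alpha$, where
$$\Lambda_\alpha(X)=\min_{z\in\mathbb R}\mathbb E\big[\alpha(X-z)_++(1-\alpha)(z-X)_+\big].$$
The minimum is attained at any $\alpha$-quantile of $X$.

We call MSD, MD and CVaR with rational parameters the *standard* measures. A measure is *evaluable* if its value on a finite rational law can be computed to $b$ bits in time polynomial in $b$ and the length of the law. Standard measures are evaluable.

**Additive games.** A *template* consists of admissible measures $\rho_1,\dots,\rho_m$ and a matrix $W\in\mathbb Q^{m\times m}$ with $W_{ii}=1$. We write $W_i$ for row $i$. The template is fixed and is not part of the input. The CUMGs of Gangwani and Sinha use one measure for all players; we also allow different ones.

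An instance lists finite action sets, samples $\xi_1,\dots,\xi_K$ with rational probabilities, and rational returns $r_j(a\mid\xi_k)\in[-1,1]$. Its length is $L$. The payoffs are
$$u_i(\mathbf a\mid\xi)=\sum_{j=1}^mW_{ij}\,r_j(a_j\mid\xi).$$
Normalizing them to $[0,1]$ changes accuracies only by a constant factor.

We identify the samples with subintervals of $\Omega$. A mixed profile $\mathbf x$ gives a random return vector $\mathbf R(\mathbf x)$ with coordinates $R_j=\sum_a x_j(a)r_j(a\mid\xi)$. Player $i$ has random payoff $Z_i(\mathbf x)=W_i\mathbf R(\mathbf x)$ and utility $\rho_i(\mathbf x)=\rho_i(Z_i(\mathbf x))$. The profile is an *$\epsilon$-DRE* if no player can gain more than $\epsilon$ by switching to another mixed strategy. A DRE is the case $\epsilon=0$. It exists by Kakutani's theorem, since utilities are continuous and concave in the player's own strategy.

## 3 Nature of Additive Games and Alignment

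We begin with an example in which risk creates strategic interaction.

**Example 2.** Two players have two actions each and play the first with probabilities $s$ and $s'$. Let $Z_2=-Z_1$. Up to scaling, the values of $Z_1$ on eight equally likely samples are
$$-2,\quad-2,\quad-2\pm(s-s'),\qquad 2,\quad 2,\quad 2\pm(s+s'-1).$$
This is an additive game. If both players use $\mathrm{CVaR}_{1/4}$, then
$$\rho_1=-2-\tfrac12|s-s'|,\qquad\rho_2=-2-\tfrac12|s+s'-1|.$$
The players attend to different samples. Player 1 wants $s=s'$, while player 2 wants $s'=1-s$.

**Alignment.** The *risk penalty* of player $i$ is the functional $\Phi_i(\mathbf R)=D_i(W_i\mathbf R)$ on $(L^p)^m$. Players $i$ and $j$ are *aligned* if $\Phi_i=\lambda\Phi_j$ for a constant $\lambda>0$.

The *influence graph* has an arc $j\to i$ when $j\ne i$, $W_{ij}\ne0$ and $\rho_i$ is risk-averse. The template is *aligned* if any two players on a common directed cycle are aligned. Equivalently, all players in each strongly connected component are aligned.

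**Proposition 1.**

1. *Let two players use CVaR at levels $\alpha_1$ and $\alpha_2$. The zero-sum template ($W_{12}=W_{21}=-1$) is aligned exactly when $\alpha_1+\alpha_2=1$. The common-payoff template ($W_{12}=W_{21}=1$) is aligned exactly when $\alpha_1=\alpha_2$.*
2. *The two-player zero-sum template with a common order-$q$ semideviation is aligned exactly when $q=1$.*
3. *A template with two risk-averse players $i,j$ such that $W_{ij}W_{ji}\notin\{0,1\}$ is not aligned.*

*Proof.* Let $Y_t$ be the indicator of an event of probability $t$.

For (1), note that $\Lambda_\alpha(-X)=\Lambda_{1-\alpha}(X)$. Also, $\Lambda_\alpha(Y_t)=\min\{\alpha t,(1-\alpha)(1-t)\}$ peaks only at $t=1-\alpha$. Hence different levels give nonproportional functionals.

For (2), $D(Y_t)/D(-Y_t)=(t/(1-t))^{1-1/q}$ is nonconstant when $q>1$. When $q=1$, the deviation is even.

For (3), the players form a two-cycle. Suppose they are aligned, and apply Lemma 1 to $\mathbf R=Y_{1/2}\mathbf r$ for $\mathbf r\in\mathbb R^m$. This shows that $W_i$ and $W_j$ have the same kernel, which forces $W_{ij}W_{ji}=1$. ∎

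Call an arc $j\to i$ *parallel* if $W_j$ is a multiple of $W_i$.

**Lemma 2 (Two obstructions).** *If a template is not aligned, its influence graph has a directed cycle of one of the following types.*

- *Type I: no arc of the cycle is parallel.*
- *Type II: the cycle has two players, its arcs are parallel, and the players are not aligned.*

*Proof.* Take a shortest cycle whose players are not all aligned. If it is not of type I, it has a parallel arc $j\to i$. Parallel rows have the same support, so $i\to j$ is also an arc. If $i$ and $j$ are not aligned, they form a cycle of type II.

Otherwise the cycle has at least three players, and the predecessor of $j$ also has an arc to $i$. Skipping $j$ gives a shorter cycle whose players are not all aligned, a contradiction. ∎

## 4 Computational Structure and Lower Bounds

We first show that alignment determines the complexity at high accuracy. We then turn to coarse approximation.

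### 4.1 Complexity of DRE Computation

**Theorem 1 (Dichotomy).** *Fix a template of admissible measures.*

1. *If it is aligned, a DRE of any additive instance is obtained from at most $m$ concave maximization problems. For evaluable measures, an $\epsilon$-DRE is computable in time polynomial in $L$ and $\log(1/\epsilon)$. For standard measures, an exact DRE is computable in polynomial time.*
2. *If it is not aligned, computing an $\epsilon$-DRE of an additive instance is PPAD-hard, with $\epsilon$ inverse-polynomial in $L$.*

*Proof of part 1.* Process the strongly connected components in topological order. In a component $\mathcal C$, write $\Phi_i=\lambda_i\Phi$ with $\lambda_i>0$, where $\Phi$ is the penalty of one member. It involves only the returns of $\mathcal C$ and of earlier components. With the earlier strategies fixed, maximize the concave function
$$\sum_{i\in\mathcal C}\lambda_i^{-1}\,\mathbb E R_i(\mathbf x_i)-\Phi(\mathbf R(\mathbf x))$$
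over the strategies in $\mathcal C$.

A deviation by $i\in\mathcal C$ changes $\rho_i$ by $\lambda_i$ times the change in this function, whatever the later components play. Hence maximizers form a DRE, and approximate maximizers form an approximate DRE. The ellipsoid method gives the bound for evaluable measures (Grötschel et al., 1988). For standard measures, the $\lambda_i$ are rational and each problem is a linear program. ∎

Part 2 is proved in Appendix A.3. The main obstacle is that an arbitrary measure comes with no formula. We give most of the probability to background samples that no action affects. These force each player's worst-case density to be nearly a fixed nonincreasing function of her payoff.

The remaining samples act as springs that pull one player's variable toward another's. A spring also pulls back on its source, and this feedback could destroy the simulation of a circuit. We show that any failure of alignment makes the forward pull exceed the feedback over one trip around a cycle. Sending each wire around the cycle many times then makes the feedback harmless.

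**Corollary 1 (Zero-sum additive games).**

1. *With two players and a common standard CVaR measure, an exact DRE is computable in polynomial time if $\alpha=1/2$. For every other level, approximate DRE computation is PPAD-complete.*
2. *With two players and a common order-$q$ semideviation with rational $\gamma$, an exact DRE is computable in polynomial time if $q=1$. For every finite $q>1$, approximate DRE computation is PPAD-hard.*
3. *Let $m\ge3$ and $u_i=r_i-\frac1{m-1}\sum_{j\ne i}r_j$. Approximate DRE computation is PPAD-hard for all admissible measures of which at least two are risk-averse.*

*Proof.* Combine Theorem 1 with Proposition 1. Membership in PPAD for CVaR is Theorem 4 of Gangwani and Sinha (2026). ∎

### 4.2 Small-Support Approximate DRE and the Optimal Exponent

Theorem 1 excludes a fully polynomial approximation scheme in the hard cases, unless PPAD is solvable in polynomial time. To locate the dependence on $\epsilon$, we use a stronger hypothesis.

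**Assumption 1.** There are constants $\epsilon_0,\delta'>0$ such that, for every $c>0$, the following problem has no $2^{O(n^{1-c})}$-time algorithm. Given an $n$-player polymatrix game with two actions per player, maximum degree three and edge payoffs in $[0,1]$, find a profile in which all but $\delta'n$ players have regret at most $\epsilon_0$.

This follows from the exponential-time and quasilinear PCP conjectures for PPAD (Babichenko et al., 2016, Conjectures 1 and 2 and Theorem 2). A preprint of OpenAI (2026) reports a proof of the PCP conjecture.

A strategy is *$\kappa$-uniform* if all its probabilities are multiples of $1/\kappa$.

**Theorem 2.** *Fix a template of admissible measures, and let $\epsilon\in(0,1)$ be part of the input.*

1. *Every additive instance has a $\kappa$-uniform $\epsilon$-DRE with $\kappa=O(1/\epsilon^2)$, independently of the numbers of actions and samples. For evaluable measures, one is computable in time $L^{O(1/\epsilon^2)}$.*
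2. *Suppose the measures are standard and the template is not aligned. Under Assumption 1, no algorithm computes an $\epsilon$-DRE of additive instances in time $L^{O(1/\epsilon^{2-c})}$, for any fixed $c\in(0,2)$.*

*Proof of part 1.* We use Maurey's sampling argument. Take a DRE $\mathbf x^*$, and let $\bar{\mathbf x}_j$ be the empirical distribution of $\kappa$ independent draws from $\mathbf x_j^*$. On each data sample, Hoeffding's inequality bounds the $p$-th absolute moment of $R_j(\bar{\mathbf x}_j)-R_j(\mathbf x_j^*)$ by $O(\kappa^{-p/2})$. Average over the data and sum over $j$. Some outcome of the draws then satisfies
$$\|R_j(\bar{\mathbf x}_j)-R_j(\mathbf x_j^*)\|_p=O(\kappa^{-1/2})\quad\text{for all }j.$$

By additivity and the Lipschitz property, each player's utility changes by $O(\kappa^{-1/2})$. So does the utility of every deviation. Thus $\bar{\mathbf x}$ is an $(\epsilon/2)$-DRE for some $\kappa=O(1/\epsilon^2)$. Enumerate the at most $L^{m\kappa}$ candidates and estimate their regrets within $\epsilon/4$ by concave maximization. Return the candidate whose largest estimated regret is smallest. ∎

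Part 2 is proved in Appendix A.4. There the samples make each risk penalty approximate a Euclidean distance, so accuracy $\Theta(N^{-1/2})$ controls a circuit with $N$ gates.

## 5 Related Work

The model and the closest results are due to Gangwani and Sinha (2026). Their general support bound grows logarithmically with the numbers of actions and samples. McMahan et al. (2024) prove PPAD-hardness for robust games with a zero-sum nominal matrix, by making the two worst-case matrices an arbitrary bimatrix game. They also give a sufficient condition for tractability. Neither hardness argument applies here, because every fixed choice of worst-case distributions leaves an additive game with dominant actions.

Papadimitriou et al. (2023) establish PPAD-completeness for general concave games. Fiat and Papadimitriou (2010) and Mavronicolas and Monien (2015) study risk that arises from the players' own randomization, where equilibria may fail to exist. Relative-performance payoffs are standard in portfolio games (Espinosa and Touzi, 2015; Lacker and Zariphopoulou, 2019). We know of no earlier complexity classification of additive games over all admissible measures.

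Golowich (2026) shows, under the same conjectures, that the exponent of Lipton et al. (2003) is essentially optimal for bimatrix games. He obtains the square in $1/\epsilon^2$ through a Hadamard-type encoding. Theorem 2 obtains that power in a class whose risk-neutral version is trivial.

Several tools are borrowed:

- The algorithms use weighted potentials (Monderer and Shapley, 1996) and Maurey's argument, which Barman (2015) applied to equilibria.
- Deviation measures are due to Rockafellar et al. (2006), and the background samples are inspired by the local utility functions of Machina (1982).
- Our source problem is a variant of generalized circuits (Chen et al., 2009). Geometric weights that suppress feedback appear in local-search reductions such as Fearnley et al. (2024).
- Approximating Euclidean norms with limited independence goes back at least to Berger (1997).

## 6 Conclusion

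Dominant actions in every sample do not make a CUMG easy. For additive games with admissible measures, every template is either a sequence of concave potential games or PPAD-hard. Two questions remain open. The dichotomy does not cover measures that are finite on no $L^p$ with $p<\infty$, such as the worst-case payoff and entropic value-at-risk. Also, the optimal approximation exponent is determined here only for standard measures.

## References

- N. Alon, L. Babai and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- Y. Babichenko, C. Papadimitriou and A. Rubinstein (2016). Can almost everybody be almost happy? *ITCS*. arXiv:1504.02411.
- S. Barman (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.
- B. Berger (1997). The fourth moment method. *SIAM J. Comput.* 26.
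- X. Chen, X. Deng and S.-H. Teng (2009). Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56.
- G.-E. Espinosa and N. Touzi (2015). Optimal investment under relative performance concerns. *Math. Finance* 25.
- J. Fearnley, P. Goldberg, A. Hollender and R. Savani (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*.
- A. Fiat and C. Papadimitriou (2010). When the players are not expectation maximizers. *SAGT*.
- B. Gangwani and A. Sinha (2026). Data-driven games with coherent risk measures. arXiv:2605.19302.
- N. Golowich (2026). The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- D. Lacker and T. Zariphopoulou (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. *Math. Finance* 29.
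- R. Lipton, E. Markakis and A. Mehta (2003). Playing large games using simple strategies. *EC*.
- M. Machina (1982). "Expected utility" analysis without the independence axiom. *Econometrica* 50.
- M. Mavronicolas and B. Monien (2015). The complexity of equilibria for risk-modeling valuations. arXiv:1510.08980.
- J. McMahan, G. Artiglio and Q. Xie (2024). Roping in uncertainty: Robustness and regularization in Markov games. *ICML*. arXiv:2406.08847.
- D. Monderer and L. Shapley (1996). Potential games. *Games Econ. Behav.* 14.
- OpenAI (2026). The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math.
- C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis and M. Zampetakis (2023). The computational complexity of multi-player concave games and Kakutani fixed points. *EC*.
- R. Phelps (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Springer.
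- R. T. Rockafellar, S. Uryasev and M. Zabarankin (2006). Generalized deviations in risk analysis. *Finance Stoch.* 10.
- A. Rubinstein (2018). Inapproximability of Nash equilibrium. *SIAM J. Comput.* 47.
- A. Ruszczyński and A. Shapiro (2006). Optimization of convex risk functions. *Math. Oper. Res.* 31.

## A Missing Details and Proofs

Fix a template that is not aligned. Relabel the cycle from Lemma 2 as $1\to2\to\dots\to d\to1$, and read indices of its players modulo $d$. Put $\theta_i=1/W_{i,i-1}$. In type II, $W_{i-1}=\theta_iW_i$ and $\theta_1\theta_2=1$. The unit vectors of $\mathbb R^m$ are $\mathbf e_1,\dots,\mathbf e_m$.

In both reductions, each player outside the cycle has two identical actions. We specify a sample by giving each $R_j$ as an affine function of $\mathbf x_j$. This determines the returns of the pure actions. Repeated samples can be merged without changing the game.

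### A.1 The Source Problem

A *$C$-circuit* on $N$ variables is an affine map $f$ with coordinates
$$f_v(s)=c_v-\sum_uc_{vu}s_u.$$
The $c_v$ are integers with $|c_v|\le C$. The matrix $(c_{vu})$ has nonnegative integer entries, with row and column sums at most $C$. A vector $s\ge0$ *satisfies gate $v$* if $|s_v-f_v(s)_+|\le\delta_0$, where $\delta_0\in(0,1)$ is a fixed tolerance.

**Lemma 3.** *For suitable constants $C,\delta_0$, satisfying all gates is PPAD-hard. Under Assumption 1, there are constants $C,\delta_0,\delta_1>0$ for which satisfying all but $\delta_1N$ gates has no $2^{O(N^{1-c})}$-time algorithm, for any $c>0$.*

*Proof.* For some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of a two-action polymatrix game of degree three is PPAD-hard (Rubinstein, 2018). We use one reduction for this problem and for that of Assumption 1.

Let $y_v$ be the probability that vertex $v$ plays action 1. Let $\Gamma_v(y)$ be its gain from action 1 over action 0. This function is affine in at most three coordinates, with slopes in $[-2,2]$ and values in $[-3,3]$. Set $M=\lceil10/\epsilon_0\rceil$, $C=6M+1$ and $\delta_0=1/(6M)$.

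Write $1-M\Gamma_v(y)$ as a constant minus a nonnegative combination of terms $y_u$ or $1-y_u$, one per neighbor. Round the constant and the coefficients to nearest integers. This changes the value on the unit cube by at most 2.

Create variables $s_v,s_v',s_v''$. The affine form for $s_v$ is $1-s_v''$, and the form for $s_v'$ is $1-s_v$. The form for $s_v''$ is the rounded expression, with $s_u,s_u'$ in place of $y_u,1-y_u$. Decode $y_v=\min(s_v,1)$.

Suppose the gates of $v$ and of its neighbors are satisfied. Then $s_u,s_u'$ are within $\delta_0$ of $y_u,1-y_u$. So the form for $s_v''$ is within $2+6M\delta_0=3$ of $1-M\Gamma_v(y)$.

- If $\Gamma_v(y)>\epsilon_0$, this form is negative, and $y_v\ge1-2\delta_0$.
- If $\Gamma_v(y)<-\epsilon_0$, it exceeds 8, and $y_v\le\delta_0$.

In all cases, the regret of $v$ is at most $\max(\epsilon_0,6\delta_0)=\epsilon_0$. Each failed gate spoils this conclusion for at most four vertices. Both claims follow, with $\delta_1=\delta'/12$. ∎

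### A.2 Worst-Case Densities near a Generic Background

Call $X\in L^p$ *regular* for $\rho$ if its law is atomless with support $\mathbb R$ and $\rho$ is Gateaux differentiable at $X$. The supergradient at $X$ is then unique. Call $\mathbf R\in(L^p)^m$ regular if $W_i\mathbf R$ is regular for $\rho_i$ for every $i$.

**Lemma 4.** *Regular vectors are dense in $(L^p)^m$. If $X$ is regular for $\rho$, the supergradient at $X$ equals $\psi(X)$ for a nonincreasing function $\psi:\mathbb R\to[0,\infty)$. If $\rho$ is risk-averse, then $\psi(X)$ is not almost surely constant.*

*Proof.* By Mazur's theorem, a continuous convex function on a separable Banach space is Gateaux differentiable on a dense $G_\delta$ set (Phelps, 1993, Theorem 1.20). For each rational open interval $J$, the condition $\mathbb P(X\in J)>0$ is open and dense in $L^p$. For each $n$, so is the condition that all atoms of the law have mass below $1/n$. The maps $\mathbf R\mapsto W_i\mathbf R$ are continuous open surjections. Baire's theorem now gives density.

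Let $\zeta$ be the supergradient at $X$, and define $\psi(t)=\operatorname{ess\,inf}_{\{X\le t\}}\zeta$. This is finite, nonnegative and nonincreasing. Moreover, $\zeta\le\psi(t)$ almost surely on $\{X>t\}$. Otherwise, for some $c$, both $\{X\le t,\zeta<c\}$ and $\{X>t,\zeta>c\}$ would have positive measure. Exchanging the values of $\zeta$ on equal-measure subsets of these events would lower $\mathbb E[\zeta X]$ while staying in $U$.

Thus, almost surely, $\psi(t')\le\zeta\le\psi(t)$ for all rationals $t<X\le t'$. Since $X$ almost surely avoids the countably many jumps of $\psi$, we get $\zeta=\psi(X)$. Finally, a constant density would give $\rho(X)=\mathbb EX$, contrary to Lemma 1. ∎

We call $\psi$ the *density curve* at $X$. The next lemma shows that it controls individual samples of a nearby data set, however small their probability. A *$K$-step function* is constant on each of the $K$ equal subintervals of $\Omega$. Subscripts denote its values.

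**Lemma 5 (Stability).** *Let $X$ be regular for $\rho$, with density curve $\psi$. Fix a finite set $\mathcal T$ of continuity points of $\psi$ and a number $\delta>0$. There is $\eta>0$ with the following property for every $K$. If $Z$ and $\zeta\in U$ are $K$-step functions with*
$$\|Z-X\|_p\le\eta,\qquad\mathbb E[\zeta Z]\le\rho(Z)+\eta/K,$$
*then, for all $k,k'$ and all $t\in\mathcal T$:*

1. *$Z_k\ge Z_{k'}+1$ implies $\zeta_k\le\zeta_{k'}+\delta$;*
2. *$Z_k\le t$ implies $\zeta_k\ge\psi(t)-\delta$, and $Z_k\ge t$ implies $\zeta_k\le\psi(t)+\delta$.*

*Proof.* Exchanging $\zeta_k$ and $\zeta_{k'}$ gives another member of $U$. Hence
$$(\zeta_k-\zeta_{k'})(Z_k-Z_{k'})\le\eta.\tag{1}$$
This proves part 1 when $\eta\le\delta$.

Suppose the first implication of part 2 fails at some $t$ along a sequence $(Z^n,\zeta^n)$ with $\eta_n\to0$. Pass to a subsequence on which $\zeta^n$ converges weakly in $U$. Since $Z^n\to X$ in norm and $\rho$ is continuous, the limit is a supergradient at $X$. It therefore equals $\psi(X)$.

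Choose $\tau>0$ with $\psi(t+3\tau)>\psi(t)-\delta/2$. Put
$$E=\{t+2\tau<X<t+3\tau\},\qquad E_n=E\cap\{Z^n\ge t+\tau\}.$$
Then $\mathbb P(E)>0$ and $1_{E_n}\to1_E$ in $L^p$. Comparing with the failing sample through (1) gives $\zeta^n\le\psi(t)-\delta+\eta_n/\tau$ on $E_n$. Integrating and passing to the limit yields
$$\mathbb E[\psi(X)1_E]\le(\psi(t)-\delta)\,\mathbb P(E),$$
contrary to the choice of $\tau$. The second implication is symmetric. ∎

For a regular $\mathbf R$, let $\psi_i$ be the density curve of $\rho_i$ at $W_i\mathbf R$. For a compact interval $I$, write $\Delta_i(I)=\psi_i(\min I)-\psi_i(\max I)\ge0$.

**Lemma 6 (Imbalance).** *In type II, there are a regular $\mathbf R$ and compact intervals $I,J$ such that*
$$\Delta_1(I)\,\Delta_2(\theta_1J)>\Delta_2(\theta_1I)\,\Delta_1(J).\tag{2}$$
*The intervals have rational midpoints, and their endpoints are continuity points of both $\psi_1(t)$ and $\psi_2(\theta_1t)$.*

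*Proof.* There are only countably many discontinuities, and (2) is strict. So the midpoints can be made rational by a small perturbation, and we may ignore that requirement.

Suppose the claim fails, and fix a regular $\mathbf R$. Exchanging $I$ and $J$ shows that the two sides of (2) are always equal. Choose $J$ with $\Delta_1(J)>0$. Then $\Delta_2(\theta_1I)$ is a fixed multiple of $\Delta_1(I)$. Hence $\psi_2(\theta_1t)$ is an affine function of $\psi_1(t)$ at all common continuity points. Both densities have mean one, so $1-\psi_2(W_2\mathbf R)$ is almost surely a constant multiple of $1-\psi_1(W_1\mathbf R)$.

The directional derivatives at $\mathbf R$ are
$$\Phi_i'(\mathbf R;\mathbf H)=\mathbb E\big[(1-\psi_i(W_i\mathbf R))\,W_i\mathbf H\big].$$
They are therefore proportional as functions of $\mathbf H$. Taking $\mathbf H=\mathbf R$ identifies the factor and gives
$$\Phi_1(\mathbf R)\,\Phi_2'(\mathbf R;\mathbf H)=\Phi_2(\mathbf R)\,\Phi_1'(\mathbf R;\mathbf H).\tag{3}$$

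We extend (3) to every $\mathbf R$, with one-sided derivatives. For $t>0$, choose a regular $\mathbf R_t$ within $t^2$ of $\mathbf R+t\mathbf H$. By convexity,
$$\Phi_i(\mathbf R_t)-\Phi_i(\mathbf R_t-t\mathbf H)\le t\,\Phi_i'(\mathbf R_t;\mathbf H)\le\Phi_i(\mathbf R_t+t\mathbf H)-\Phi_i(\mathbf R_t).$$
Since $\Phi_i$ is Lipschitz, both outer terms equal $t\,\Phi_i'(\mathbf R;\mathbf H)+o(t)$. So (3) passes to the limit.

On any segment where $\Phi_1>0$, the continuous ratio $\Phi_2/\Phi_1$ now has zero right derivative, and is constant. By Lemma 1, both penalties vanish exactly on the subspace where $W_1\mathbf R$ is constant. This subspace has infinite codimension, so any two points outside it are joined by two segments that avoid it. Thus $\Phi_2$ is a positive multiple of $\Phi_1$, a contradiction. ∎

### A.3 Proof of Theorem 1, Part 2

We reduce from satisfying all gates of a $C$-circuit. The reduction uses finitely many rational constants that depend on the template. It never evaluates a risk measure.

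**Intervals.** We fix a regular vector $\mathbf R^*$, with density curves $\psi_i$. For each player on the cycle, we fix an interval $I_i=[z_i-h_i,z_i+h_i]$ with $z_i$ rational and $\Delta_i(I_i)>0$, whose endpoints are continuity points of $\psi_i$.

- In type I, any such choice will do, and one exists by Lemma 4.
- In type II, take $\mathbf R^*$ from Lemma 6, with $I_1=I$ and $I_2=\theta_1J$.

Choose numbers $0<a_i<\Delta_i(I_i)$ and $b_i>0$ with
$$\prod_{i=1}^d a_i>\prod_{i=1}^d b_i.\tag{4}$$
In type II, require also $b_i>|\theta_i|\Delta_{i-1}(\theta_iI_i)$. This is possible by (2), since $\theta_1\theta_2=1$. The $a_i$ will bound forward pulls from below, and the $b_i$ will bound feedback from above. Subscripts of $a,b,h$ are read modulo $d$.

**Remaining constants.** Let $h=\max_ih_i$, and let $\underline z<0$ be a continuity point of all the $\psi_i$. Make the following choices in order.

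1. Take an integer $A_0\ge2h/\delta_0$.
2. Take $H\ge A_0(C+2)^2$ such that $\theta_d(z_d\pm H)$ are continuity points of $\psi_{d-1}$. Put $I^*=[z_d-H,z_d+H]$ and $b^*=b_d+|\theta_d|\Delta_{d-1}(\theta_dI^*)$.
3. Using (4), take a positive multiple $T$ of $d$ with $a_T\prod_{t=1}^{T-1}(a_t/b_t)>C^2b^*$.
4. Take an integer $A\ge\max(A_0,\,2CTh/\delta_0)$.

Next choose positive integers $w_1,\dots,w_T$ satisfying
$$\begin{aligned}
w_ta_t&\ge w_{t+1}b_{t+1}+1\qquad(1\le t\le T-2),\\
Aw_{T-1}a_{T-1}&\ge CA_0w_Tb^*+1,\\
A_0w_Ta_T&\ge CAw_1b_1+1.
\end{aligned}\tag{5}$$
To see that they exist, drop the terms $+1$. The inequalities then give upper bounds on the cyclic ratios $w_2/w_1,\dots,w_1/w_T$. The product of these bounds exceeds one by the choice of $T$. So there is a strict rational solution, which we scale up.

Scale the weights further if necessary, and take $\delta>0$ small, so that for all $i$ and $t$,
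$$\Delta_i(I_i)-2\delta\ge a_i,\qquad
b_i\ge\begin{cases}|\theta_i|\,\big(\psi_{i-1}(\underline z)/w_t+\delta\big)&\text{in type I},\\[2pt]
|\theta_i|\,\big(\Delta_{i-1}(\theta_iI_i)+2\delta\big)&\text{in type II}.\end{cases}\tag{6}$$
Finally, take a positive rational $\eta<\min_ih_i/A$ for which Lemma 5 holds at every $W_i\mathbf R^*$, with this $\delta$ and the continuity points named above. In particular, $\eta<\delta_0/2$.

**Variables and actions.** Player $d$ owns the $N$ circuit variables. Each pair $(u,v)$ with $c_{vu}>0$ is a *wire*. It receives its own relay variables $u_1,\dots,u_{T-1}$, where $u_t$ belongs to player $t$ modulo $d$. Put $u_0=u$.

Let $N'=O(N)$ be the total number of variables, and let $S=2(C+1)N'$. Each player on the cycle has an idle action and one action for each variable she owns. The value of her variable $u$ is $s_u=S\,x_i(u)$.

**Springs.** A *spring* has a receiver $i$, a sender $i-1$, a stiffness $\bar A$, an integer weight $w$, and a *stretch* $\ell=s_v-\varphi(s)$. Here $v$ belongs to the receiver, and $\varphi$ is affine in the sender's variables. The spring consists of $w$ pairs of samples $(n,\pm)$, for $1\le n\le w$, with returns
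$$\mathbf R=\mathbf r_n\pm\bar A\big(s_v\,\mathbf e_i-\theta_i\varphi(s)\,\mathbf e_{i-1}\big).$$
The offsets will satisfy $W_i\mathbf r_n=z_i$, so the receiver's payoffs are $z_i\pm\bar A\ell$.

- In type II, take $\mathbf r_n=z_i\mathbf e_i$. The sender's payoffs are $\theta_i(z_i\pm\bar A\ell)$.
- In type I, let the integer $B$ bound $\bar A\,|W_{i-1,i}s_v-\theta_i\varphi(s)|$ over all profiles. Require also $W_{i-1}\mathbf r_n=n(2B+1)$. The two rows are independent, so a fixed rational right inverse supplies $\mathbf r_n$. The sender's payoffs are then positive, and those in each pair exceed those in the preceding pair by at least one.

For each wire and each $1\le t<T$, add a *relay spring* with stiffness $A$, weight $w_t$ and stretch
$$\ell_t=s_{u_t}-s_{u_{t-1}}.$$
For each circuit variable $v$, add a *gate spring* with stiffness $A_0$, weight $w_T$ and stretch
$$\ell_v=s_v-\tilde f_v,\qquad\tilde f_v=c_v-\sum_uc_{vu}s_{u_{T-1}}.$$
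Here $u_{T-1}$ is the last relay of the wire $(u,v)$. The receiver of a gate spring is player $d$. Altogether, the springs use $K_1=O(N)$ samples, whose returns have magnitude $O(N)$ at every profile.

**Background.** Fix an integer $K_0$ and a vector $\mathbf R^0$ of rational $K_0$-step functions with $\|W_i(\mathbf R^0-\mathbf R^*)\|_p\le\eta/2$ for all $i$. The game has $K$ equally likely samples, where $K_0$ divides $K$. The first $K_1$ are the spring samples. On the others, the returns equal $\mathbf R^0$ regardless of the actions. For a suitable $K=O(N^{p+1})$, every profile satisfies
$$\|Z_i(\mathbf x)-W_i\mathbf R^*\|_p\le\eta/2+O(N)\,(K_1/K)^{1/p}\le\eta.\tag{7}$$

Set $\epsilon=\eta/K$. Dividing the returns and $\epsilon$ by an integer of size $O(N)$ puts the returns in $[-1,1]$ and keeps $\epsilon$ inverse-polynomial. By positive homogeneity, we may analyze the unscaled game.

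**Equilibrium conditions.** Let $\mathbf x$ be an $\epsilon$-DRE. As in Lemma 1 of Gangwani and Sinha, the minimax theorem gives $\zeta^i\in U_i$ with
$$\max_{\mathbf y_i}\mathbb E[\zeta^iZ_i(\mathbf y_i,\mathbf x_{-i})]\le\rho_i(\mathbf x)+\epsilon\le\mathbb E[\zeta^iZ_i(\mathbf x)]+\epsilon.\tag{8}$$
Average $\zeta^i$ over simultaneous cyclic shifts within the $K$ subintervals. This keeps it in the closed convex set $U_i$, preserves (8), and makes it a $K$-step function. By (7) and (8), Lemma 5 applies.

For a variable $u$ of player $i$, define the *force* $F_u$ as the coefficient of $s_u$ in $K\,\mathbb E[\zeta^iZ_i]$. Moving the mass of $u$ to the idle action gives $-F_us_u\le\eta$ by (8). Moving the idle mass to $u$ gives $F_uS\,x_i(\text{idle})\le\eta$. Therefore
$$s_u>\eta\ \Longrightarrow\ F_u>-1,\qquad\qquad x_i(\text{idle})\ge\tfrac12\ \Longrightarrow\ F_u<1.\tag{9}$$

For a spring with receiver $i$, define its *pull* and *feedback* by
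$$P=\frac1w\sum_{n=1}^w(\zeta^i_{n,-}-\zeta^i_{n,+}),\qquad Q=\frac{\theta_i}w\sum_{n=1}^w(\zeta^{i-1}_{n,-}-\zeta^{i-1}_{n,+}).$$
The spring contributes $-\bar AwP$ to the force on the receiver's variable. It contributes $\bar AwQ\,\partial\varphi/\partial s_u$ to the force on each sender variable $u$. It contributes to no other force.

We claim that, for each sign $\sigma\in\{-1,1\}$,
$$\begin{aligned}
\sigma\bar A\ell\ge h_i&\ \Longrightarrow\ \sigma P\ge a_i,\\
\sigma\bar A\ell\le h_i&\ \Longrightarrow\ \sigma Q\le b_i,\\
\sigma\bar A\ell\le H&\ \Longrightarrow\ \sigma Q\le b^*\qquad\text{(for gate springs)}.
\end{aligned}\tag{10}$$
Exchanging the samples in each pair reduces the proof to $\sigma=1$. If $\bar A\ell\ge h_i$, the receiver's payoff is at least $z_i+h_i$ in sample $+$ and at most $z_i-h_i$ in sample $-$. Lemma 5(2) gives $P\ge\Delta_i(I_i)-2\delta\ge a_i$.

Consider the feedback in type II, and suppose $\bar A\ell\le h_i$. If $\theta_i>0$, the sender's payoff is at most $\max(\theta_iI_i)$ in sample $+$ and at least $\min(\theta_iI_i)$ in sample $-$. If $\theta_i<0$, the same holds with the samples exchanged. In both cases, Lemma 5(2) and (6) give
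$$Q\le|\theta_i|\big(\Delta_{i-1}(\theta_iI_i)+2\delta\big)\le b_i.$$
Using $I^*$ in place of $I_d$ proves the third line of (10), because $2|\theta_d|\delta\le b_d$.

In type I, let $M_n$ and $m_n$ be the larger and smaller values of $\zeta^{i-1}$ in pair $n$. Lemma 5 gives $M_1\le\psi_{i-1}(\underline z)+\delta$ and $M_{n+1}\le m_n+\delta$. Densities are nonnegative, so the sum telescopes:
$$\sum_{n=1}^w(M_n-m_n)\le\psi_{i-1}(\underline z)+w\delta.$$
By (6), $|Q|\le b_i$ whatever the stretch. Since $b_d\le b^*$, this completes the proof of (10).

**Decoding.** Index pulls and feedbacks as we indexed the stretches. On a wire $(u,v)$, and at a circuit variable $v$, the forces are
$$\begin{aligned}
F_{u_t}&=-Aw_tP_t+Aw_{t+1}Q_{t+1}\qquad(1\le t\le T-2),\\
F_{u_{T-1}}&=-Aw_{T-1}P_{T-1}-c_{vu}A_0w_TQ_v,\\
F_v&=-A_0w_TP_v+\textstyle\sum Aw_1Q_1.
\end{aligned}$$
The last sum runs over the at most $C$ wires leaving $v$. We bound the stretches from above first, because we do not yet know that the variables are bounded by a constant.

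*Step 1: every relay spring has $A\ell_t\le h_t$.* Otherwise take the largest violating $t$ on some wire $(u,v)$. Then $s_{u_t}\ge\ell_t>\eta$ and $P_t\ge a_t$. If $t<T-1$, maximality and (10) give $Q_{t+1}\le b_{t+1}$. If $t=T-1$, nonnegativity of the variables gives $\ell_v\ge-C$, so $-Q_v\le b^*$. In either case (5) yields $F_{u_t}\le-1$, contrary to (9).

*Step 2: every circuit variable has $s_v\le\eta$ or $A_0\ell_v\le h_d$.* Otherwise $s_v>\eta$ and $P_v\ge a_T$, while Step 1 gives $Q_1\le b_1$ on each outgoing wire. Then (5) yields $F_v\le-1$, again contrary to (9).

Since $\tilde f_v\le C$, it follows that $s_v\le C+\delta_0/2$. By Step 1, every relay is at most $C+\delta_0/2+Th/A\le C+1$. Hence every idle action has mass at least $1/2$, and (9) gives $F_u<1$ for every variable. Also $\ell_v\le(C+2)^2$, so $Q_v\le b^*$ for every gate spring.

*Step 3: every relay spring has $A\ell_t\ge-h_t$.* Otherwise take the largest violating $t$ on some wire. Then $P_t\le-a_t$. We have $Q_{t+1}\ge-b_{t+1}$ if $t<T-1$, and $Q_v\le b^*$ if $t=T-1$. So (5) yields $F_{u_t}\ge1$, a contradiction.

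*Step 4: every gate spring has $A_0\ell_v\ge-h_d$.* Otherwise $P_v\le-a_T$, while Step 3 gives $Q_1\ge-b_1$ on each outgoing wire. Then $F_v\ge1$, a contradiction.

Steps 2 and 4, together with $s_v\ge0$, give $|s_v-(\tilde f_v)_+|\le\delta_0/2$. Steps 1 and 3 give $|\tilde f_v-f_v(s)|\le CTh/A\le\delta_0/2$. The circuit variables therefore satisfy every gate, and Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 2, Part 2

We need a standard embedding of the Euclidean norm $\|\cdot\|$, and include its proof.

**Lemma 7.** *For every $\tau\in(0,1)$ there are constants $t\in\mathbb N$ and $c_0>0$ with the following property. Given $N$, one can construct in time $N^{O(1)}$ a multiset $G\subset\{-t,\dots,t\}^N$ such that a uniform $g\in G$ has mean zero and*
$$c_0\|y\|\le\mathbb E|\langle g,y\rangle|\le(1+\tau)c_0\|y\|\qquad\text{for all }y\in\mathbb R^N.$$

*Proof.* There is an explicit sample space of size $(Nt)^{O(t)}$ carrying $Nt$ uniform signs that are $t$-wise independent (Alon et al., 1986). Let each coordinate of $g$ be the sum of its own $t$ signs.

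Let $t\to\infty$, with $N$ and a unit vector $y$ varying arbitrarily, and put $Y=\langle g,y\rangle/\sqrt t$. Each fixed moment of $Y$ eventually equals its value for fully independent signs. The coefficients of the signs have magnitude at most $t^{-1/2}$, and their squares sum to one. By the central limit theorem and Khintchine's inequality, the moments tend to those of a standard normal variable.

Hence $Y$ converges in law to that variable. Since $\mathbb EY^2=1$, we get $\mathbb E|Y|\to\sqrt{2/\pi}$. The sequence was arbitrary, so the convergence is uniform in $N$ and $y$. A large fixed $t$ suffices. ∎

**Centers.** By Example 1, each standard deviation measure $D_i$ can be written as
$$D_i(X)=\nu_i\,\mathbb E|X-z|+\nu_i'\,\mathbb E[X-z],\qquad\nu_i>0.\tag{11}$$
The *center* $z$ is the mean of $X$ for MSD and MD, and an $\alpha_i$-quantile of $X$ for CVaR.

We choose a background $\mathbf R^0$ with a finite rational law, and rational offsets $\mathbf r_1,\dots,\mathbf r_d$. Writing $z_i$ for the center of $W_i\mathbf R^0$, we require
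$$W_i\mathbf r_i=z_i,\qquad W_{i-1}\mathbf r_i\ne z_{i-1}.\tag{12}$$
For each CVaR player on the cycle, we also require
$$\mathbb P(W_i\mathbf R^0<z_i)<\alpha_i<\mathbb P(W_i\mathbf R^0\le z_i).\tag{13}$$

In type I, take $\mathbf R^0=0$. Then (13) holds, and (12) is solvable because consecutive rows are independent.

In type II, take $\mathbf R^0=Y\mathbf e_1$ with $Y\in\{0,1\}$. Each of $z_1$ and $z_2/\theta_1$ is the mean or a quantile of $Y$. For the latter, the quantile level is $\alpha_2$ if $\theta_1>0$ and $1-\alpha_2$ otherwise. They are not both means, nor quantiles of the same level, since the players would then be aligned.

Choose a rational $\mathbb P(Y=0)\in(0,1)$ that differs from the levels present, and lies between them if there are two. Then (13) holds. Two quantiles take different values in $\{0,1\}$, and the mean lies strictly between 0 and 1. So $z_2\ne\theta_1z_1$, and $\mathbf r_i=z_i\mathbf e_i$ satisfies (12).

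**The game.** Let $f$ be a $C$-circuit, with the constants from the second claim of Lemma 3. Fix $\tau\in(0,1)$ with
$$C\sqrt{3\tau}\le\tfrac12,\qquad25(C+1)^4\tau\le\delta_0^2\delta_1,$$
and take $G$ from Lemma 7.

Each player $i$ on the cycle has an idle action and one action per circuit variable. Put $s^i_v=CN\,x_i(v)$, so $s^i$ ranges over the nonnegative vectors with sum at most $CN$. Define targets $y^1=f(s^d)$ and $y^i=s^{i-1}$ for $2\le i\le d$. For small rational constants $\pi,\beta>0$, the data are as follows.

- For each $i\le d$, block $i$ has probability $\pi$, spread uniformly over $g\in G$. Its returns are
$$\mathbf R=\mathbf r_i+\frac\beta N\big(\langle g,s^i\rangle\,\mathbf e_i-\theta_i\langle g,y^i\rangle\,\mathbf e_{i-1}\big).$$
- For each $i\le d$, one further sample has probability $\pi$ and constant returns $2\,\mathbb E\mathbf R^0-\mathbf r_i$.
- With the remaining probability $1-2d\pi$, the returns follow the law of $\mathbf R^0$.

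At every profile, $\mathbb E\mathbf R=\mathbb E\mathbf R^0$. For small $\pi$, the strict inequalities (13) also persist. So player $i$'s center is always $z_i$.

The vectors $s^i$ and $y^i$ have $\ell_1$-norm $O(N)$, and $g$ has bounded entries. Thus all returns are $O(1)$, and a constant rescaling puts them in $[-1,1]$. By (12), we can choose $\beta$ so that, in block $i$, the payoff $Z_{i-1}$ stays on one fixed side of $z_{i-1}$ at every profile.

Player $i$'s strategy affects only blocks $i$ and $i+1$. In block $i+1$, the absolute value in (11) is linear and $\mathbb Eg=0$, so that block contributes a constant. In block $i$, we have $Z_i-z_i=\frac\beta N\langle g,s^i-y^i\rangle$. Therefore
$$\rho_i(\mathbf x)=-\frac{\nu_i\pi\beta}N\,\mathbb E|\langle g,s^i-y^i\rangle|+\text{terms independent of }\mathbf x_i.$$

**Decoding.** Take an $\epsilon$-DRE with $\epsilon=\epsilon_1/\lceil\sqrt N\rceil$, for a sufficiently small rational constant $\epsilon_1$. Write $y=f(s^d)$ and $V=\|y_-\|+\sqrt N$. Each player $i\ge2$ on the cycle can deviate to $s^{i-1}$. Player 1 can deviate to $y_+$, since its entries are at most $C$. Lemma 7 and the triangle inequality then give
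$$\|s^d-s^1\|\le\tau\sqrt N,\qquad\|s^1-y\|\le(1+\tau)\|y_-\|+\tau\sqrt N=\|y_-\|+\tau V.$$

Because $s^1\ge0$, we have $\|s^1-y\|^2\ge\|s^1-y_+\|^2+\|y_-\|^2$. Hence $\|s^1-y_+\|^2\le3\tau V^2$, and
$$\|s^d-f(s^d)_+\|\le\tau\sqrt N+\sqrt{3\tau}\,V.\tag{14}$$

It remains to bound $V$. By (14), $\|s^d\|\le(C+1)\sqrt N+\sqrt{3\tau}\,V$. The row and column bounds give the matrix $(c_{vu})$ operator norm at most $C$. So
$$V\le(C+1)\sqrt N+C\|s^d\|\le(C+1)^2\sqrt N+V/2.$$
Substituting in (14) gives $\|s^d-f(s^d)_+\|\le5(C+1)^2\sqrt{\tau N}$. By the choice of $\tau$, the vector $s^d$ fails at most $\delta_1N$ gates.

The game is constructed in polynomial time, with $L=N^{O(1)}$ and $\epsilon=\Theta(N^{-1/2})$. An algorithm with running time $L^{O(1/\epsilon^{2-c})}$ would thus solve the circuit problem in time $2^{O(N^{1-c/2}\log N)}$. Under Assumption 1, this contradicts Lemma 3. ∎
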